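\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\NEP}{\mathrm{NEP}}

\title{An elementary convergence proof for the smoothing method
in multi-leader--multi-follower games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-leader--multi-follower game whose followers respond uniquely is a
nonsmooth Nash game among the leaders. Hori, Tsuyuguchi, and Fukuda smoothed
the response and proved, under a consistency condition on its Jacobians, that
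stationary equilibria of the smoothed games accumulate only at Clarke
stationary equilibria. These are Bouligand stationary when the reduced costs
are regular. We give a short, self-contained proof of their theorem under its
original hypotheses. The main observation is that, on the degenerate
constraints, the difference of multiplier and slack is a contraction as a
function of their sum. All the required properties of the smoothed and
unsmoothed responses then follow from Banach's fixed point theorem and ordinary
calculus. We also show by an example that the consistency condition cannot be
dropped, even for one leader.
\end{abstract}

\section{Introduction}

In a multi-leader--multi-follower game (MLMFG), several leaders compete while
anticipating the outcome of a second game, played by the followers once the
leaders have moved. Such models describe, for instance, deregulated electricity
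markets; see the survey by Hu and Fukushima \cite{HF15}.

One way to treat an MLMFG is to add the followers' Karush--Kuhn--Tucker (KKT)
conditions to the constraints of every leader \cite{LM}, or, as proposed more
recently, to penalize a gap function of the followers' game \cite{HOF}. Another
is to substitute the followers' response into the leaders' costs and to smooth
it. Smoothing was developed by Facchinei et al.\ \cite{FJQ} and by Chen and
Fukushima \cite{CF} for a single leader, and by Hu and Fukushima \cite{HF12}
and Herty et al.\ \cite{HST} for games with a linear or quadratic lower level.

Hori, Tsuyuguchi, and Fukuda \cite{HTF} allowed nonlinear followers' problems.
Their main theorem \cite[Section~4.2]{HTF} gives convergence to Clarke and
Bouligand stationary Nash equilibria as the smoothing parameter $\varepsilon$
tends to zero. Most of the work lies in the analysis of the response. The
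solvability of the smoothed KKT system is taken from Kanzow and Jiang
\cite{KJ}. Its Jacobian for $\varepsilon>0$ and all its generalized Jacobians
for $\varepsilon=0$ are computed and shown to be nonsingular in separate
arguments \cite[Lemmas~4.6--4.8]{HTF}. Clarke's nonsmooth implicit function
theorem and Jacobian chain rule \cite{Cl} are then applied.

We know of no other proof of this theorem, but two later studies of the
single-leader case are close to it. Xu et al.\ \cite{XDLW} analyze the same
perturbed KKT system by means of strong regularity and a separate
nonsingularity lemma. Their notion of stationarity uses an outer estimate of
the generalized Jacobian. Chen et al.\ \cite{CZZ} apply Banach's theorem to a
smoothed projection equation. There the contraction property is part of the
definition of a smoothing, and it is verified for box constraints.

In this paper, we show that the system of \cite{HTF} already contains a
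contraction. Smoothed complementarity of a multiplier $\lambda_i$ and a slack
$z_i$ means
\[
  \lambda_i+z_i=\sqrt{(\lambda_i-z_i)^2+4\varepsilon^2},
\]
and on the degenerate constraints monotonicity forces $\lambda-z$ to vary more
slowly than $\lambda+z$. The ingredients are classical. The displayed equation
is the Chen--Harker--Kanzow--Smale smoothing, used in \cite{FJQ}. For linear
complementarity problems with $\varepsilon=0$, the contraction is that of van
Bokhoven's modulus method \cite{vB}, \cite[Section~9.2]{Mu}. We treat the
nondegenerate constraints by the ordinary implicit function theorem, as Fiacco
and McCormick \cite{FM} did. Reduction to the degenerate indices, and the use of
a contraction to obtain Lipschitz stability, go back to Robinson \cite{Ro}. For
nonlinear programs, directional differentiability of the solution is due to
Jittorntrum \cite{Ji}.

Combining these ideas has the following benefits:
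\begin{enumerate}
\item One inequality at one point (Lemma~\ref{lem:key}) replaces the three
  nonsingularity lemmas. No generalized Jacobian is computed.
\item One fixed point equation covers $\varepsilon=0$ and $\varepsilon>0$
  together. It replaces both the existence theorem of \cite{KJ} and the
  nonsmooth implicit function theorem. From nonsmooth analysis we need only the
  definitions.
\item The argument covers two points passed over in \cite{HTF}. It needs only
  the stated convexity of the followers' feasible sets, whereas the proof of
  \cite[Lemma~4.7]{HTF} uses convexity of the constraint functions. It also
  shows that the directional derivative of the response, which occurs in the
  definition of Bouligand stationarity, exists.
\end{enumerate}

Sections~\ref{sec:prelim} and~\ref{sec:game} fix the notation and the model.
The whole proof is in Section~\ref{sec:smoothing}. Section~\ref{sec:example}
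gives the example on the consistency condition, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We use the Euclidean norm and the induced matrix norm. As in \cite{HTF},
$\nabla F$ is the transposed Jacobian of $F$. For an index set $J$, we write
$u_J:=(u_i)_{i\in J}$.

\begin{definition}
For a locally Lipschitz map $F$, the \emph{generalized Jacobian}
$\partial F(x)$ is the convex hull of the limits of $\nabla F(x^k)$, where
$x^k\to x$ through points of differentiability. A locally Lipschitz real
function $\psi$ is \emph{regular} at $x$ if, for all $d$, the one-sided
directional derivative $\psi'(x;d)$ exists and equals
\[
  \psi^\circ(x;d):=\limsup_{u\to x,\ \tau\downarrow0}
  \frac{\psi(u+\tau d)-\psi(u)}{\tau}.
\]
\end{definition}

Each $\nabla\psi(x^k)^\top d$ is a limit of difference quotients at $x^k$, so
the definitions give
\begin{equation}\label{eq:support}
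  \xi^\top d\le\psi^\circ(x;d)\qquad\forall\xi\in\partial\psi(x).
\end{equation}

\begin{definition}
The \emph{tangent cone} $\cT_X(x)$ consists of the limits of
$\alpha_k(x^k-x)$ with $\alpha_k\ge0$ and $X\ni x^k\to x$. Its polar is
$\cT_X(x)^\circ:=\{v\mid v^\top d\le0\ \ \forall d\in\cT_X(x)\}$. The
\emph{normal cone} $\cN_X(x)$ consists of the limits of
$v^k\in\cT_X(x^k)^\circ$ with $X\ni x^k\to x$. The set $X$ is \emph{regular} at
$x$ if $\cN_X(x)=\cT_X(x)^\circ$.
\end{definition}

Besides the $C^1$ implicit function theorem and Banach's fixed point theorem,
we use two textbook facts. Let $F$ and $g$ be $C^1$ maps on $\R^m$, and let
$Y=\{y\mid g(y)\le0\}$ be nonempty, convex, and compact. The variational
inequality (VI) asks for $y\in Y$ with $F(y)^\top(y'-y)\ge0$ for all $y'\in Y$.
\begin{itemize}
\item[(V1)] If $\nabla F$ is positive definite everywhere, the VI has exactly
  one solution \cite[Corollary~2.2.5 and Theorem~2.3.3]{FP}.
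\item[(V2)] If $y\in Y$ and $\lambda\ge0$ satisfy $F(y)+\nabla g(y)\lambda=0$
  and $\lambda^\top g(y)=0$, then $y$ solves the VI. Conversely, a solution has
  exactly one such multiplier $\lambda$ if the gradients of its active
  constraints are linearly independent (LICQ).
\end{itemize}
The first part of (V2) holds because convexity of $Y$ gives
$\nabla g_i(y)^\top(y'-y)\le0$ for active $i$ and $y'\in Y$. The second is the
KKT theorem for the linear function $y'\mapsto F(y)^\top y'$ on $Y$.

\section{The multi-leader--multi-follower game}\label{sec:game}

Leader $\nu\in\{1,\dots,N\}$ chooses $x^\nu\in X^\nu\subset\R^{n_\nu}$ and has
the cost $\theta^\nu(x,y)$. Here
$x=(x^\nu,x^{-\nu})\in X:=X^1\times\dots\times X^N\subset\R^n$, and
$y=(y^\omega,y^{-\omega})\in\R^m$ collects the followers' strategies. Given
$x$, follower $\omega\in\{1,\dots,M\}$ solves
\[
  \min_{y^\omega}\ \gamma^\omega(x,y^\omega,y^{-\omega})\qquad
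  \text{s.t. }y^\omega\in
  Y^\omega(x):=\{y^\omega\mid g^\omega(x,y^\omega)\le0\}.
\]
Under the assumptions of the next section, the followers have a unique Nash
equilibrium $y(x)$, their \emph{response}. We denote by $\NEP_0$ the game in
which leader $\nu$ minimizes $\Theta^\nu(x):=\theta^\nu(x,y(x))$ over
$x^\nu\in X^\nu$. The symbol $\partial_{x^\nu}$, and derivatives in a direction
$d\in\R^{n_\nu}$, refer to functions of $x^\nu$ with $x^{-\nu}$ fixed.

\begin{definition}[{\cite[Definitions~3.4 and~3.5]{HTF}}]
A point $x^*\in X$ is a \emph{Bouligand (B-) stationary Nash equilibrium} of
$\NEP_0$ if, for all $\nu$ and all $d\in\cT_{X^\nu}(x^{*,\nu})$,
\begin{equation}\label{eq:B}
\begin{aligned}
  (\Theta^\nu)'(x^*;d)={}&\nabla_{x^\nu}\theta^\nu(x^*,y(x^*))^\top d\\
  &+y'(x^*;d)^\top\nabla_y\theta^\nu(x^*,y(x^*))\ge0.
\end{aligned}
\end{equation}
It is a \emph{Clarke (C-) stationary Nash equilibrium} if, for all $\nu$,
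\begin{equation}\label{eq:C}
  0\in\partial_{x^\nu}\Theta^\nu(x^*)+\cT_{X^\nu}(x^{*,\nu})^\circ.
\end{equation}
\end{definition}

\section{The smoothing method and its convergence}\label{sec:smoothing}

We first obtain the smoothed response from a fixed point equation, and then
pass to the limit in the leaders' stationarity conditions.

\subsection{Smoothing method}

Stack the gradients $\nabla_{y^\omega}\gamma^\omega$ into $G(x,y)\in\R^m$ and
the constraints $g^\omega$ into $g(x,y)\in\R^l$. Put
$Y(x):=\prod_\omega Y^\omega(x)=\{y\mid g(x,y)\le0\}$. Throughout this section
we impose Assumptions~4.1 and~4.2 of \cite{HTF}, in which ``sufficiently
smooth'' need only mean $C^2$.

\begin{assumption}\label{as:LF}
For all $\nu$ and $\omega$:
\begin{itemize}
\item[(L1)] $\theta^\nu$ is $C^1$;
\item[(L2)] $X^\nu$ is nonempty and compact;
\item[(F1)] $\gamma^\omega$ and $g^\omega$ are $C^2$, and $\gamma^\omega$ is
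  convex in $y^\omega$;
\item[(F2)] the sets $Y^\omega(x)$ are nonempty, convex, and compact;
\item[(F3)] for $x\in X$, the LICQ holds at every point of $Y^\omega(x)$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:PD}
The matrix $\nabla_yG(x,y)$, which need not be symmetric, is positive definite
for all $(x,y)$.
\end{assumption}

The followers' problems are convex, so their Nash equilibria are the solutions
of the VI given by $G(x,\cdot)$ and $Y(x)$ \cite[Proposition~1.4.2]{FP}. Thus
$y(x)$ is well defined by (V1). Different followers constrain different
variables, so the LICQ holds throughout $Y(x)$ for $x\in X$.

From now on, $z$ abbreviates the slack $-g(x,y)$. The method of \cite{HTF}
replaces complementarity in the KKT system by the smoothed Fischer--Burmeister
equations $\lambda_i+z_i=(\lambda_i^2+z_i^2+2\varepsilon^2)^{1/2}$. For real
$a,b,\varepsilon$, squaring shows that
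\begin{equation}\label{eq:equiv}
\begin{aligned}
  a+b=\sqrt{a^2+b^2+2\varepsilon^2}
  &\iff a\ge0,\ b\ge0,\ ab=\varepsilon^2\\
  &\iff a+b=\sqrt{(a-b)^2+4\varepsilon^2}.
\end{aligned}
\end{equation}
Hence the smoothed system, with unknown $w=(y,\lambda)$ and parameter
$p=(\varepsilon,x)\in\R^{1+n}$, is
\begin{equation}\label{eq:KKT}
\begin{gathered}
  G(x,y)+\nabla_yg(x,y)\lambda=0,\\
  \lambda_i\ge0,\quad z_i\ge0,\quad\lambda_iz_i=\varepsilon^2
  \qquad(i=1,\dots,l).
\end{gathered}
\end{equation}

Fix $x^*\in X$ and put $p^*:=(0,x^*)$. By (V1) and (V2), system \eqref{eq:KKT}
has exactly one solution $w^*=(y^*,\lambda^*)$ at $p^*$, and $y^*=y(x^*)$. Let
$z^*$ be its slack. The first lemma allows us to work near $w^*$.

\begin{lemma}\label{lem:local}
If $w^k=(y^k,\lambda^k)$ solves \eqref{eq:KKT} at $(\varepsilon_k,x^k)$ and
$(\varepsilon_k,x^k)\to p^*$, then $w^k\to w^*$.
\end{lemma}

\begin{proof}
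Every accumulation point solves \eqref{eq:KKT} at $p^*$, so it is enough to
prove boundedness. By the LICQ there is $\bar y$ with $g(x^*,\bar y)<0$. Take
an open ball containing $Y(x^*)$. Then $\max_ig_i(x^*,\cdot)>0$ on its boundary
sphere. For large $k$, the convex set $Y(x^k)$ therefore contains $\bar y$ and
misses the sphere, so $y^k$ lies in the ball.

If $\{\lambda^k\}$ were unbounded, a subsequence would satisfy
$\|\lambda^k\|\to\infty$, $y^k\to y\in Y(x^*)$, and
$\lambda^k/\|\lambda^k\|\to\mu\ne0$. Dividing \eqref{eq:KKT} by
$\|\lambda^k\|$ would give $\nabla_yg(x^*,y)\mu=0$ and $\mu_ig_i(x^*,y)=0$ for
all $i$, contrary to the LICQ.
\end{proof}

Let $J:=\{i\mid\lambda_i^*=z_i^*=0\}$ be the set of degenerate indices. It may
be empty, in which case $\R^J=\{0\}$. We set aside the complementarity
conditions on $J$ and prescribe the sum $s\in\R^J$ of multiplier and slack
instead:
\begin{equation}\label{eq:aux}
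  G(x,y)+\nabla_yg(x,y)\lambda=0,\quad
  \lambda_iz_i=\varepsilon^2\ \ (i\notin J),\quad
  (\lambda+z)_J=s.
\end{equation}
This is a square $C^1$ system in $w$, solved by $w^*$ at $(p,s)=(p^*,0)$. To
linearize it there, put
\begin{gather*}
  A=[a_1,\dots,a_l]:=\nabla_yg(x^*,y^*),\qquad
  f(y):=g(x^*,y)^\top\lambda^*,\\
  L:=\nabla_yG(x^*,y^*)^\top+\nabla^2f(y^*).
\end{gather*}
A variation $(v,\mu)$ of $(y,\lambda)$ changes the slack by $\zeta:=-A^\top v$,
and the first two groups of equations in \eqref{eq:aux} linearize to
\begin{equation}\label{eq:lin}
  Lv+A\mu=0,\qquad\lambda_i^*\zeta_i+z_i^*\mu_i=0\quad(i\notin J).
\end{equation}

\begin{lemma}\label{lem:key}
Every nonzero solution $(v,\mu)$ of \eqref{eq:lin} satisfies
\[
  \|(\mu-\zeta)_J\|<\|(\mu+\zeta)_J\|.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:lin}, $\zeta_i=0$ if $\lambda_i^*>0$, and $\mu_i=0$ if $z_i^*>0$.
In particular $v\ne0$, since otherwise $A\mu=0$ and the LICQ would give
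$\mu=0$. Moreover $\mu_i\zeta_i=0$ for $i\notin J$, whence
\[
  \|(\mu+\zeta)_J\|^2-\|(\mu-\zeta)_J\|^2
  =4\mu^\top\zeta=-4v^\top A\mu=4v^\top Lv.
\]
By Assumption~\ref{as:PD}, this is positive provided that
$v^\top\nabla^2f(y^*)v\ge0$. If the functions $g_i(x^*,\cdot)$ are convex, we
are done.

In general, use the LICQ to choose $h$ with $a_i^\top h=-|a_i^\top v|$ for all
active $i$. The LICQ and the implicit function theorem give curves
$y_\pm(t)=y^*+t(h\pm v)+o(t)$ with $g_i(x^*,y_\pm(t))=t\,a_i^\top(h\pm v)$ for
all active $i$. For $t>0$ these values are nonpositive, and they vanish if
$\lambda_i^*>0$. Thus $y_\pm(t)\in Y(x^*)$ and $f(y_\pm(t))=0$ for small $t>0$.
Since $f\le0$ on the convex set $Y(x^*)$, Taylor's formula at the midpoint
gives
\[
  0\le f(y_+)+f(y_-)-2f\Bigl(\frac{y_++y_-}{2}\Bigr)
  =t^2v^\top\nabla^2f(y^*)v+o(t^2).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:response}
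For all $p=(\varepsilon,x)$ in a neighborhood $P$ of $p^*$, system
\eqref{eq:KKT} has exactly one solution. Its first component
$y_\varepsilon(x)$ is Lipschitz continuous in $(\varepsilon,x)$ on $P$ and is
$C^1$ where $\varepsilon\ne0$. Moreover, $y_0(x)=y(x)$, and this function is
directionally differentiable at $x^*$.
\end{proposition}

\begin{proof}
\emph{The contraction.}
A vector in the kernel of the derivative of \eqref{eq:aux} with respect to $w$
satisfies \eqref{eq:lin} and $(\mu+\zeta)_J=0$. It is zero by
Lemma~\ref{lem:key}. Hence, for $(p,s)$ near $(p^*,0)$, system \eqref{eq:aux}
has a unique solution $\hat w(p,s)$ in a fixed neighborhood $W$ of $w^*$, and
$\hat w$ is $C^1$. Define
\[
  R(p,s):=(\lambda-z)_J\quad\text{evaluated at }\hat w(p,s),
\]
so that $R(p^*,0)=0$. Differentiating \eqref{eq:aux} at $(p^*,0)$ with respect
to $s$, along a unit vector $\sigma$, gives a solution of \eqref{eq:lin} with
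\[
  (\mu+\zeta)_J=\sigma,\qquad(\mu-\zeta)_J=\nabla_sR(p^*,0)^\top\sigma.
\]
The same lemma therefore yields $\|\nabla_sR(p^*,0)\|<1$.

Choose an open ball $P$ about $p^*$ and a ball $S=\{s\mid\|s\|\le r\}$ so small
that, on $P\times S$, the derivatives of $\hat w$ and $R$ are bounded,
$\|\nabla_sR\|\le q<1$, and $\hat w$ satisfies $\lambda_i+z_i>0$ for
$i\notin J$. The last property and $\lambda_iz_i=\varepsilon^2$ give the sign
conditions of \eqref{eq:KKT} for $i\notin J$. By \eqref{eq:equiv},
$\hat w(p,s)$ thus solves \eqref{eq:KKT} if and only if
\begin{equation}\label{eq:fix}
  s=T(p,s):=\Bigl(\sqrt{R_i(p,s)^2+4\varepsilon^2}\,\Bigr)_{i\in J}.
\end{equation}
We have $T(p^*,0)=0$ and, by the triangle inequality,
\begin{equation}\label{eq:contr}
  \|T(p,s)-T(p',s')\|\le q\|s-s'\|+C\|p-p'\|
\end{equation}
for a constant $C$. Shrink $P$ so that $C\|p-p^*\|<(1-q)r$ on it. Then
$T(p,\cdot)$ is a contraction of $S$ into its interior, and it has a unique
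fixed point $s(p)$.

\emph{Existence and uniqueness.}
The point $\hat w(p,s(p))$ solves \eqref{eq:KKT}. By Lemma~\ref{lem:local},
after shrinking $P$ again, every solution of \eqref{eq:KKT} at $p\in P$ lies in
$W$ and has $s:=(\lambda+z)_J\in S$. It then equals $\hat w(p,s)$, and
\eqref{eq:fix} forces $s=s(p)$. By (V2), $y_0(x)=y(x)$.

\emph{Dependence on the parameter.}
As $\hat w$ is $C^1$ with bounded derivative, it suffices to consider $s(p)$.
By \eqref{eq:contr},
\[
  (1-q)\|s(p)-s(p')\|\le C\|p-p'\|.
\]
Where $\varepsilon\ne0$, the map $T$ is $C^1$ with $\|\nabla_sT\|\le q<1$, so
$s(\cdot)$ is $C^1$ by the implicit function theorem. Finally, let $d\in\R^n$.
Since $s(p^*)=0$, the quotients $s(0,x^*+\tau d)/\tau$ are bounded as
$\tau\downarrow0$. By \eqref{eq:fix}, each of their accumulation points
satisfies
\[
  \sigma=\bigl|\nabla_xR(p^*,0)^\top d+\nabla_sR(p^*,0)^\top\sigma\bigr|,
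\]
with componentwise absolute values. The right-hand side is a contraction in
$\sigma$, so there is only one accumulation point, and the quotients converge.
\end{proof}

Since $X$ is compact, the smoothed response $y_\varepsilon$ is well defined and
$C^1$ near $X$ for all small $\varepsilon>0$, and only such $\varepsilon$
matter below. Let $\NEP_\varepsilon$ be the leaders' game with the costs
$\Theta^\nu_\varepsilon(x):=\theta^\nu(x,y_\varepsilon(x))$.

\begin{definition}
A point $x\in X$ is a \emph{stationary Nash equilibrium} of $\NEP_\varepsilon$
if $-\nabla_{x^\nu}\Theta^\nu_\varepsilon(x)\in\cT_{X^\nu}(x^\nu)^\circ$ for
all $\nu$.
\end{definition}

\begin{remark}
Condition (F2) is needed only for $x$ near $X$. If it is imposed on $X$ alone,
the responses just outside $X$ are understood as the local solution
$\hat w(p,s(p))$. The proofs are then unchanged, with Lemma~\ref{lem:local} and
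global uniqueness restricted to $x\in X$.
\end{remark}

\subsection{Convergence to stationary Nash equilibria}

Let $\varepsilon_k>0$ tend to zero, and let $x^*$ be an accumulation point of
$\{x^k\}\subset X$. The theorem of \cite{HTF} has the following consistency
condition among its hypotheses:
\begin{equation}\label{eq:cons}
  \Bigl\{\lim_{k\to\infty}\nabla_{x^\nu}y_{\varepsilon_k}(x^k)\Bigr\}
  \subset\partial_{x^\nu}y(x^*).
\end{equation}
The left-hand side is the set of limits along subsequences on which
$x^k\to x^*$. We do not assume that any such limit exists.

\begin{theorem}[Hori, Tsuyuguchi, and Fukuda]\label{thm:main}
Let Assumptions~\ref{as:LF} and~\ref{as:PD} hold, let $\varepsilon_k>0$ tend to
zero, and let $x^k$ be a stationary Nash equilibrium of
$\NEP_{\varepsilon_k}$. Let $x^*$ be an accumulation point of $\{x^k\}$.
Suppose that, for all $\nu$, \eqref{eq:cons} holds and $X^\nu$ is regular at
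$x^{*,\nu}$. Then $x^*$ is a C-stationary Nash equilibrium of $\NEP_0$.

If in addition $\Theta^\nu(\cdot,x^{*,-\nu})$ is regular at $x^{*,\nu}$ for all
$\nu$, then $x^*$ is a B-stationary Nash equilibrium of $\NEP_0$.
\end{theorem}

\begin{proof}
Fix $\nu$ and pass to a subsequence with $x^k\to x^*\in X$. By the Lipschitz
continuity in Proposition~\ref{prop:response},
$y_{\varepsilon_k}(x^k)\to y^*=y(x^*)$ and the matrices
$\nabla_{x^\nu}y_{\varepsilon_k}(x^k)$ are bounded. Along a further subsequence
they converge to some $V$, and $V\in\partial_{x^\nu}y(x^*)$ by \eqref{eq:cons}.
Consider the affine map
\[
  \ell(U):=\nabla_{x^\nu}\theta^\nu(x^*,y^*)+U\nabla_y\theta^\nu(x^*,y^*),
  \qquad U\in\R^{n_\nu\times m}.
\]
By the ordinary chain rule,
$\nabla_{x^\nu}\Theta^\nu_{\varepsilon_k}(x^k)\to\ell(V)$. Stationarity of
$x^k$ and the definition of the normal cone give
\begin{equation}\label{eq:normal}
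  -\ell(V)\in\cN_{X^\nu}(x^{*,\nu})=\cT_{X^\nu}(x^{*,\nu})^\circ.
\end{equation}
The same chain rule applies wherever $y(\cdot,x^{*,-\nu})$ is differentiable.
Hence $\ell$ sends each limit at $x^{*,\nu}$ of Jacobians of
$y(\cdot,x^{*,-\nu})$ to a limit of gradients of
$\Theta^\nu(\cdot,x^{*,-\nu})$. As $\ell$ preserves convex combinations,
$\ell(V)\in\partial_{x^\nu}\Theta^\nu(x^*)$. Together with \eqref{eq:normal},
this proves \eqref{eq:C}.

If $\Theta^\nu(\cdot,x^{*,-\nu})$ is regular at $x^{*,\nu}$, then
\eqref{eq:support} and \eqref{eq:normal} yield
\[
  (\Theta^\nu)'(x^*;d)=(\Theta^\nu)^\circ(x^*;d)\ge\ell(V)^\top d\ge0
  \qquad\forall d\in\cT_{X^\nu}(x^{*,\nu}).
\]
The equality in \eqref{eq:B} holds because $\theta^\nu$ is $C^1$ and
$y'(x^*;d)$ exists by Proposition~\ref{prop:response}.
\end{proof}

\begin{remark}
A set defined by finitely many $C^1$ equations and inequalities is regular at
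every point where the Mangasarian--Fromovitz constraint qualification holds
\cite[Theorem~6.14]{RW}. Since Theorem~\ref{thm:main} asks for regularity only
at $x^{*,\nu}$, it also contains the corollary on such sets in
\cite[Section~4.2]{HTF}.
\end{remark}

\section{An example}\label{sec:example}

This section is not needed for the proof. It shows that \eqref{eq:cons} cannot
be removed from Theorem~\ref{thm:main}, even for $N=1$, although a remark in
\cite[Section~4.1]{HTF} suggests that the condition is automatic in that case.

Take one leader with $X=[-1,1]$ and $\theta(x,y)=x-30(y^1-y^2)$, where
$y^1,y^2\in\R$ are the strategies of two followers. Follower $\omega$ solves
\[
  \min_{y^\omega}\ \frac{(y^\omega-x)^2}{2c_\omega}\qquad
  \text{s.t. }-y^\omega\le0,\quad y^\omega-1\le0,
\]
with $c_1=2$ and $c_2=6$. Assumptions~\ref{as:LF} and~\ref{as:PD} hold. Both
followers respond with the projection of $x$ onto $[0,1]$, so $\Theta(x)=x$.
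Thus $X$ and $\Theta$ are regular, and $0$ is not C-stationary.

Write $u=y^\omega_\varepsilon(x)\in(0,1)$ and $c=c_\omega$. Eliminating the
multipliers from \eqref{eq:KKT} gives
\[
  x=u-\frac{c\varepsilon^2}{u}+\frac{c\varepsilon^2}{1-u},\qquad
  \frac{du}{dx}=\Bigl(1+\frac{c\varepsilon^2}{u^2}
  +\frac{c\varepsilon^2}{(1-u)^2}\Bigr)^{-1}.
\]
Put $x=t\varepsilon$ with $t$ fixed, and let $\varepsilon\downarrow0$. Then
$u\to0$ by Lemma~\ref{lem:local}. Hence $u/\varepsilon$ tends to the positive
root $\eta$ of $\eta-c/\eta=t$, and $du/dx\to\eta^2/(\eta^2+c)$. For $t=0$,
this limit is $1/2$ for both followers. For $t=1$, the roots are $2$ and $3$,
and the limits are $2/3$ and $3/5$. Consequently
\[
  \Theta_\varepsilon'(0)\to1,\qquad
  \Theta_\varepsilon'(\varepsilon)\to1-30\Bigl(\frac23-\frac35\Bigr)=-1.
\]
For every small $\varepsilon>0$, the game $\NEP_\varepsilon$ therefore has a
stationary point in $(0,\varepsilon)$. However the sequence
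$\varepsilon_k\to0$ is chosen, these points converge to the nonstationary
point $0$.

\section{Conclusion}\label{sec:conclusion}

We have proved the convergence theorem of \cite{HTF} by writing the degenerate
part of the followers' KKT system as the fixed point equation \eqref{eq:fix},
whose contraction constant does not depend on the smoothing parameter. The
statements about the leaders then follow from the ordinary chain rule and the
definitions. Condition \eqref{eq:cons} remains a hypothesis, as it is in
\cite{HTF}, and the example shows that the theorem is false without it.

\end{document}
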